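# The Price of Dependent Edges in Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical bilinear bandit returns $m$ rewards per round, one per edge, but edges that share a node cannot be explored independently. We ask what this dependence costs. For every graph, horizon $T$ and dimension $d\ge10$, we determine the minimax value of the largest expected $\alpha$-regret up to time $T$, within logarithmic factors. The same formula gives the minimax *ordinary* regret on all bipartite graphs and all vertex-transitive graphs.

The answer is governed by isoperimetry. The known parallelization cost $d^2m$ drops to $m$ on planar graphs of bounded degree. Three-dimensional tori have an unavoidable $T^{4/7}$ regime, and expanders have an unavoidable $T^{2/3}$ regime. The star is the hardest graph.

## 1 Introduction

An operator tuning the antennas of a cellular network receives thousands of measurements per round. To learn quickly, it would like to test different configurations in different regions. Neighboring antennas interact, however, so reward may be lost along every border between two experiments.

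The graphical bilinear bandit of Rizk et al. (2021) models such networks. A learner gives each node an arm in $\mathbb R^d$ and observes a bilinear reward on each of the $m$ edges. Rizk et al. (2022) bound the $\alpha$-regret by $\tilde O(d^2\sqrt{mT}+d^2m)$, where we omit norm and noise constants. They interpret the second term as the cost of parallel draws. The graph affects their factor $\alpha$, but the bound itself is the same for a matching, whose edges are unrelated, and for a clique. This suggests a question: *does the dependence between edges make learning harder, and which property of the graph sets its price?*

**Contribution.** Section 2 fixes the model. Section 3 defines a quantity $\rho$ from the partitions of the graph and shows that $m+\rho$ is the minimax $\alpha$-regret of every graph, up to logarithms. Section 4 gives a second algorithm, which competes with the optimal joint arm and is minimax optimal on every vertex-transitive graph. Section 5 evaluates the rates for the main graph families. On these families the optimal $\alpha$-regret is attained in polynomial time. All proofs are in the appendix.

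**Related work.** The two papers above are the closest. The first samples node-arms from an optimal design and studies how the graph affects estimation in pure exploration, where borders cost nothing. We reuse that sampling scheme, as well as the allocation of two arms along a greedy cut. We know of no earlier regret lower bound for this model that depends on the graph.

A term of order (pulls per round) × (dimension) also appears in parallel contextual bandits (Chan et al., 2021) and linear semi-bandits (Takemura et al., 2021). In those models the features can change between rounds, whereas here they are fixed.

Our algorithms use elimination with optimal designs (Lattimore and Szepesvári, 2020). The improvement from $d^2\sqrt{mT}$ to $d\sqrt{mT}$ is the usual benefit of that method for finite arm sets. Our contribution is the remaining, graph-dependent part of the rate. We also update design matrices before rewards arrive, as in Desautels et al. (2014), and our scales grow like the time grid of Perchet et al. (2016).

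Experimenting on clusters with small boundaries is standard in network A/B testing (Ugander et al., 2013). The exponent $2/3$ is familiar when information must be paid for (Dekel et al., 2014). The comparison that makes dimension two critical is the one used by Imry and Ma (1975) for random-field magnets.

## 2 Problem setting

Let $\mathcal G=(V,E)$ have $n$ nodes, $m$ directed edges and maximum degree $\Delta$. The edge set is symmetric, and there are no loops or isolated nodes. The known arm set $\mathcal X\subset\mathbb R^d$ has at most $K$ elements.

In round $t\le T$, the learner chooses a joint arm $\mathbf x_t\in\mathcal X^n$. For each $(i,j)\in E$ it observes

$$y_t^{(i,j)}=W\big(x_t^{(i)},x_t^{(j)}\big)+\eta_t^{(i,j)},\qquad W(x,x')=x^\top\mathbf M_\star x'\in[0,1].$$

The matrix $\mathbf M_\star$ is unknown. The noise variables are independent, centered and 1-sub-Gaussian.

Write $f(\mathbf x)=\sum_{(i,j)\in E}W(x^{(i)},x^{(j)})$, $f_\star=\max f$ and $W_{\min}=\min_xW(x,x)$. As in Rizk et al. (2022, Theorem 3.2), let $\gamma=mW_{\min}/f_\star$ and $\alpha=(1+\gamma)/2$. Thus

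$$\alpha f_\star=(f_\star+mW_{\min})/2\le f_\star .$$

The regret and the $\alpha$-regret are

$$R(t)=\sum_{s\le t}\big(f_\star-f(\mathbf x_s)\big),\qquad R_\alpha(t)=\sum_{s\le t}\big(\alpha f_\star-f(\mathbf x_s)\big).$$

The $\alpha$-regret can decrease with time, so we measure its largest expected value. The bounds of Rizk et al. (2022) also control this quantity. Define

$$\mathcal R=\sup_{\mathcal X}\inf_{\text{learner}}\sup_{\mathbf M_\star,\eta}\mathbb E R(T),\qquad \mathcal R_\alpha=\sup_{\mathcal X}\inf_{\text{learner}}\sup_{\mathbf M_\star,\eta}\max_{t\le T}\mathbb ER_\alpha(t).$$

Then $\mathcal R_\alpha\le\mathcal R$. We put $\Lambda=\log(4dKmT)$ and $\beta=2\sqrt\Lambda$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, and hence of $\log K$. The letter $C$ denotes a sufficiently large absolute constant.

**The linear form.** The mean $W(x,x')$ is linear in the *edge-arm* $x\otimes x'\in\mathbb R^{d^2}$. We write $z_e(\mathbf x)$ for the edge-arm that $\mathbf x$ places on $e$.

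A *design* for a finite set spanning a space of dimension $k$ is a distribution on that set whose second-moment matrix $\Sigma$ satisfies $\|v\|_{\Sigma^{-1}}^2\le2k$ for every element $v$. Designs exist by the Kiefer–Wolfowitz theorem and can be computed in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). Inverses are taken on the range of the matrix.

**Cuts.** Let $e(P,Q)$ count the edges from $P$ to $Q$. Set $\operatorname{vol}P=e(P,V)$ and $\partial P=e(P,V\setminus P)$. For a partition $\mathcal P$ of $V$, set $\operatorname{cut}(\mathcal P)=\sum_{P\in\mathcal P}\partial P$.

## 3 Elimination over partitions for Graphical Bilinear Bandits

Suppose that the candidate pairs of arms are known to be within $w$ of the best pair. Testing a different candidate in each part of $\mathcal P$ costs at most $mw+\operatorname{cut}(\mathcal P)$ per round.

Two facts limit what this buys. About $w^{-2}$ observations of one edge-arm are enough at this precision. Also, the edge-arms $x\otimes x'$ with $x$ fixed span at most $d$ of the $d^2$ dimensions. The next definition records both limits.

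**Definition 3.1.** For $w\in(0,1]$, the *capacity* $\nu_w(\mathcal P)$ is the maximum of $\sum_{P,Q\in\mathcal P}\pi_{PQ}$ over arrays satisfying

$$0\le\pi_{PQ}\le\min\{1,w^2e(P,Q)\},$$

with all row and column sums at most $d$. Diagonal entries are included. The *price* $c(w)$ and the *rate* $\rho$ are

$$c(w)=\min_{\mathcal P}\frac{mw+\operatorname{cut}(\mathcal P)}{\nu_w(\mathcal P)},\qquad \rho=\sup_{0<w\le1}\min\{mTw,\ d^2c(w)\}.$$

Since $\nu_w\le w^2m$, we always have

$$c(w)\ge1/w,\qquad \rho\ge\min\{mT,\ d\sqrt{mT}\}.\tag{1}$$

To *allocate a pair* $(x,x')$ to a part $P$, split $P$ into two sides by the greedy cut, and give $x$ to one side and $x'$ to the other. At least half of the edges inside $P$ cross this cut (Rizk et al., 2022, Proposition 3.1). If $\mathcal G$ is bipartite, use its bipartition instead.

> **Algorithm 1: Partition elimination**
>
> All ordered pairs of arms start active. For $w=1,\frac12,\frac14,\dots$:
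>
> 1. If $mTw\le d^2c(w)$, allocate any active pair to $V$ in all remaining rounds.
> 2. Otherwise, take $\mathcal P$ and $\pi$ attaining $c(w)$, and let $\nu=\nu_w(\mathcal P)$.
> 3. For $\tau=\lceil C\Lambda^2d^2/\nu\rceil$ rounds, allocate an independently drawn active pair to each part:
>    - If $\sum_P\pi_{PP}\ge\nu/2$, draw it from a design for the active edge-arms.
>    - Otherwise, draw $x$ from a design for the node-arms that occur in active pairs. Give $x$ to the marked side of the part (fixed in Appendix B), and give an active partner of $x$ to the other side.
> 4. Estimate $\overline W(x,x')=\frac12(W(x,x')+W(x',x))$ by least squares from this phase. Keep the active pairs within $w/4$ of the best estimate among active pairs.

**Theorem 3.1.** On every graph, Algorithm 1 satisfies
$$\max_{t\le T}\mathbb ER_\alpha(t)=O(\Lambda m+\Lambda^3\rho).$$
On bipartite graphs, the same bound holds for $\mathbb ER(T)$. Both statements remain true if the minimum defining $c(w)$ is restricted to any nonempty family of partitions, with $\rho$ changed accordingly.

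The partitions do not depend on the rewards. Once they are supplied, the algorithm runs in polynomial time. The next theorem shows that unlimited computation does not give a better rate.

**Theorem 3.2.** There is an absolute constant $c_0>0$ such that, for every graph, every $T\ge1$, every $d\ge10$ and every $K\ge\binom d2$,
$$\mathcal R\ge\mathcal R_\alpha\ge c_0(m+\rho).$$

For these $d$ and $K$, we conclude that $\mathcal R_\alpha=\tilde\Theta(m+\rho)$ on every graph, and that $\mathcal R=\tilde\Theta(m+\rho)$ on every bipartite graph.

*Which graphs have a high price?* Define the expansion profile and its associated price by

$$\phi(s)=\min_{0<\operatorname{vol}S\le s}\frac{\partial S}{\operatorname{vol}S},\qquad c_{\rm iso}(w)=\inf_{s\ge w^{-2}}s\big(w+\phi(s)\big),$$

with $\phi(s)=1$ if no such $S$ exists.

**Proposition 3.3.** On every graph, $c(w)\ge c_{\rm iso}(w)/3$.

To interpret this, consider a region with $s$ edges. It can detect a gap of $s^{-1/2}$, and testing a candidate with that gap costs $\sqrt s$ inside the region. Dependence is therefore free when the boundary is also $O(\sqrt s)$. On a $D$-dimensional lattice the best boundary has order $s^{1-1/D}$, so the threshold is $D=2$.

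## 4 Improved algorithm: competing with the optimal joint arm

On a non-bipartite graph, an optimal joint arm may use many different edge-arms, and its uncertain edges may lie anywhere. We therefore eliminate joint arms and explore them by copying *patches* of several candidates into one round. The patches need several sizes.

**Definition 4.1.** For $B\ge1$, a *$B$-hierarchy* of depth $h$ is a forest of node sets, called cells, with at most $h$ levels. The top cells partition $V$, and the children of a cell partition that cell. We require:

- $\partial P\le B$ for every cell $P$;
- $\operatorname{vol}P\le B^{3/2}$ for every leaf $P$;
- $\sum_{Q\text{ child of }P}\sqrt{\operatorname{vol}Q}\le B$ for every other cell $P$.

Its *residual* is $r=\sum_{P\text{ top}}\sqrt{\operatorname{vol}P}$. We also allow the empty hierarchy, with $h=1$ and $r=m/\sqrt B$.

During a phase, $\mathbf A$ denotes the sum of $zz^\top$ over the edge-arms recorded in that phase. The *width* of $\mathbf x$ is $\omega(\mathbf x)=\sum_{e\in E}\|z_e(\mathbf x)\|_{\mathbf A^{-1}}$. A cell $P$ is *uncertain* for $\mathbf x$ if

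$$\sum_{e\text{ inside }P}\|z_e(\mathbf x)\|^2_{\mathbf A^{-1}}\ge1,$$

and *certain* otherwise.

> **Algorithm 2: Patch elimination**
>
> All joint arms start active. For $\Gamma=m,\frac m2,\frac m4,\dots$, while $\Gamma>1/T$:
>
> 1. For $\lceil C\Lambda^2(d\Delta+d^2B)/m\rceil$ rounds, draw all node-arms independently from a design for $\mathcal X$. Record all edges.
> 2. Let $k=\lceil\Gamma/(32\beta hB)\rceil$ and process the levels in turn. Call an active joint arm *eligible* if it has at least $k$ uncertain cells in the current level. While one exists, build and play a round as follows.
>    - Start from any active $\mathbf x^0$.
>    - Take an eligible $\mathbf x$. Choose uniformly one of its uncertain cells in this level that is unused in this round.
>    - Copy $\mathbf x$ onto that cell, and record the edges inside the cell immediately.
>    - Repeat the last two operations until $\lceil k/2\rceil$ cells are used or no joint arm is eligible.
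> 3. While some active $\mathbf x$ has $\beta\omega(\mathbf x)>\Gamma/8$, play it and record all edges.
> 4. Estimate $f$ by least squares from the recorded edges. Keep the active joint arms within $\Gamma/4$ of the best estimate among them.
>
> Play any active joint arm in the remaining rounds.

**Theorem 4.1.** Given a $B$-hierarchy of depth $h$ and residual $r$, Algorithm 2 satisfies
$$\mathbb ER(T)=\tilde O\big(hm+d\Delta+d\sqrt{mT}+hd^2B+\min\{T,d^2\}\,r\big).$$

Algorithm 2 does not run in polynomial time. This is expected, since maximizing $f$ is NP-hard even when $\mathbf M_\star$ is known (Rizk et al., 2021). On vertex-transitive graphs, a hierarchy built from isoperimetric sets matches the lower bound.

**Theorem 4.2.** On every vertex-transitive graph, of any degree,
$$\mathcal R=\tilde O(m+\rho_{\rm iso}),\qquad \rho_{\rm iso}=\sup_{0<w\le1}\min\{mTw,\ d^2c_{\rm iso}(w)\}.$$
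For $d\ge10$ and $K\ge\binom d2$, the quantities $\mathcal R$, $\mathcal R_\alpha$, $m+\rho$ and $m+\rho_{\rm iso}$ therefore agree up to logarithmic factors.

## 5 Influence of the graph on the regret

Set
$$u=m\min\{1,T/d^2\},\qquad R_0=m+d\sqrt{mT}.$$
An *expander* here is a graph with $\Delta=O(\sqrt m)$ and $\phi(s)=\Omega(1)$ for $s<m/2$. Complete graphs are included.

**Corollary 5.1.** Let $d\ge10$, $K\ge\binom d2$ and $mT\ge d^2$. Up to logarithmic factors, both $\mathcal R$ and $\mathcal R_\alpha$ have the following orders.

| Graph | Minimax rate | At $m\asymp d^4$, $T=d^2$ |
|---|---|---|
| Planar of bounded degree (matching, circle, grid) | $R_0$ | $d^4$ |
| Torus $(\mathbb Z/\ell\mathbb Z)^D$, fixed $D\ge3$ | $R_0+d^2u^{(2D-2)/(3D-2)}$ | $d^{30/7}$ for $D=3$ |
| Expander | $R_0+d^2u^{2/3}$ | $d^{14/3}$ |
| Star | $R_0+d^2u^{2/3}+m\min\{T,d\}$ | $d^5$ |

Moreover, every graph satisfies
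$$\mathcal R=\tilde O\big(R_0+d\Delta+d^2u^{2/3}\big).\tag{2}$$
For the $\alpha$-regret, Algorithm 1 attains (2) and all four rates in polynomial time.

In the regime of the last column, the earlier term $d^2m$ has order $d^6$, the same as the trivial bound $mT$. Planar networks of bounded degree are as easy as a matching. By (2) and the trivial bound, the star is the hardest graph with $m$ edges, up to logarithms. It is nevertheless among the easiest for approximation, because it is bipartite.

## 6 Conclusion & discussions

The statistical price of dependent edges is the cost of cutting the graph into enough simultaneous experiments. It matters when the network is large relative to the horizon. Once $T\ge m+d^2m^{1/3}$, every graph has rate $d\sqrt{mT}$.

Three questions remain open here. For the ordinary regret on arbitrary non-bipartite graphs, Theorems 3.2 and 4.1 are not shown to match. We have not shown how to compute near-optimal partitions efficiently on every graph. Finally, we treat $\log K$ as a logarithmic factor, so exponentially large arm sets need a finer analysis.

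## A Two estimation tools

In both algorithms, the edge-arms of a phase are chosen independently of the noise in that phase. Conditionally on them, the least-squares error at any $z$ in the range of their design matrix $\mathbf A$ is $\|z\|_{\mathbf A^{-1}}$-sub-Gaussian. A union bound over at most $K^2$ edge-arms gives, with probability at least $1-1/(mT)$,

$$|\widehat W(x,x')-W(x,x')|\le\beta\|x\otimes x'\|_{\mathbf A^{-1}}\tag{3}$$

for all edge-arms in that range.

**Lemma A.1.** Let $v_a,v'_b$ be independent draws from a design for a set $\mathcal U$, with at most $mT$ indices $a$. Use coordinates on the span of $\mathcal U$ in which the design has second moment $\mathbf I$. There is an absolute constant $C_0$ such that each conclusion below holds with probability at least $1-1/(mT)$.

(a) Suppose $\mathcal U\subset\mathbb R^{d^2}$ and the weights $\pi_a\in[0,1]$ have total $Z\ge C_0\Lambda d^2$. Then
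$$\mathbf S=\sum_a\pi_av_av_a^\top\succeq(Z/4)\mathbf I.$$

(b) Suppose $\mathcal U\subset\mathbb R^d$ and the weights $\pi_{ab}\in[0,1]$ have row and column sums at most $U$ and total $Z\ge C_0\Lambda^2d(U+d)$. Then
$$\mathbf S=\sum_{a,b}\pi_{ab}\,v_av_a^\top\otimes v_b'v_b'^\top\succeq(Z/4)\mathbf I.$$

Consequently $\|z\|^2_{\mathbf S^{-1}}\le16d^2/Z$, for $z\in\mathcal U$ in (a), and for $z=v\otimes v'$ with $v,v'\in\mathcal U$ in (b).

*Proof.* We use the matrix Chernoff bounds (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$, whose expectation has extreme eigenvalues $\mu_-$ and $\mu_+$. Then

$$\mathbb P(\lambda_{\min}\le\mu_-/2)\le ke^{-\mu_-/(8L)},\qquad \mathbb P(\lambda_{\max}\ge t)\le k2^{-t/L}\quad(t\ge6\mu_+).$$

Part (a) follows with $L=2d^2$.

For (b), let $\mathbf H_a=\sum_b\pi_{ab}v_b'v_b'^\top$. The upper tail with $L=2d$ and a union bound give $\|\mathbf H_a\|=O(U+d\Lambda)$ for all $a$. Grouping $\sum_a\mathbf H_a$ by $b$, the lower tail with $L=2dU$ gives $\sum_a\mathbf H_a\succeq(Z/2)\mathbf I$.

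Condition on draws $v'_b$ with these two properties. The matrices $v_av_a^\top\otimes\mathbf H_a$ are independent and have norm $O(d(U+d\Lambda))$. Their expected sum is $\mathbf I\otimes\sum_a\mathbf H_a\succeq(Z/2)\mathbf I$, so the lower tail gives the claim. For large enough constants, each of the three steps fails with probability at most $1/(3mT)$.

Finally, $\|z\|^2\le4d^2$ in both cases. ∎

## B Proofs of Theorem 3.1, Theorem 3.2 and Proposition 3.3

### B.1 Proof of Theorem 3.1

Let $\overline W_\star=\max\overline W$. We maintain the invariant that, at the start of phase $w$, a best pair is active and every active pair has $\overline W\ge\overline W_\star-w$. This holds for $w=1$. The active set is always closed under swapping the two arms.

**Estimation.** Consider a phase that is completed within the horizon.

Suppose first that $\sum_P\pi_{PP}\ge\nu/2$. The edge-arm drawn for $P$ appears on at least $e(P,P)/4\ge\pi_{PP}/(4w^2)$ edges. Thus $\mathbf A\succeq\mathbf S/(4w^2)$, where $\mathbf S$ is as in Lemma A.1(a), the indices are (round, part), and $Z\ge\tau\nu/2$.

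Otherwise the off-diagonal entries of $\pi$ sum to at least $\nu/2$. Mark one side $P^+$ of each part, and label each part left or right. Retain $(P,Q)$ if $P$ is left, $Q$ is right and $e(P^+,Q^+)\ge e(P,Q)/4$. Uniformly random marks and labels retain each off-diagonal pair with probability at least $1/16$. The method of conditional expectations therefore finds marks and labels that retain weight at least $\nu/32$. These are the marks used by the algorithm.

Again $\mathbf A\succeq\mathbf S/(4w^2)$, now with $\mathbf S$ as in Lemma A.1(b). Rows are indexed by (round, left part) and columns by (round, right part). Retained pairs in the same round have weight $\pi_{PQ}$, and all other weights are zero. Here $U=d$ and $Z\ge\tau\nu/32$.

In both cases, every active edge-arm satisfies

$$\|z\|_{\mathbf A^{-1}}^2\le\frac{64w^2d^2}{Z}\le\frac{2048\,w^2}{C\Lambda^2}.$$

By (3), all active estimates are accurate to $w/8$. A best pair then survives, and all survivors have gap at most $w/2$. This preserves the invariant.

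**Regret.** Let $\mu=(\overline W_\star+W_{\min})/2\le1$, so that $\alpha f_\star\le m\mu$. In each part, a fraction $\theta\ge1/2$ of the inner edges cross the two sides. Their two orientations occur together, so the inner edges have average reward at least

$$\theta(\overline W_\star-w)+(1-\theta)W_{\min}\ge\mu-w.$$

Edges between parts have nonnegative reward. Each round therefore has $\alpha$-regret at most $mw+\operatorname{cut}(\mathcal P)$. On a bipartite graph $\theta=1$, and the same argument with $\mu=\overline W_\star$ bounds the ordinary regret.

An exploring phase has $d^2c(w)<mTw$, hence $d^2c(w)\le\rho$. Any initial segment of it costs at most

$$\tau\big(mw+\operatorname{cut}(\mathcal P)\big)\le C\Lambda^2\rho+2m.$$

By (1), such a phase has $w>(mT)^{-1/2}$, so there are $O(\Lambda)$ of them. The final commitment costs at most $mTw\le\rho$. Each phase fails with probability at most $2/(mT)$, which adds $O(\Lambda)$ to the expectation.

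No step required the minimum defining $c(w)$ to range over all partitions. ∎

### B.2 Proof of Theorem 3.2

**The instances.** For each pair $p=\{a,b\}\subset[d]$, set

$$x_p=(\mathbf e_a+\mathbf e_b)/\sqrt2,\qquad \mathbf F_p=\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top,\qquad g_p(x,x')=x^\top\mathbf F_px'.$$

The arms are the $K_0=\binom d2$ vectors $x_p$, and the noise is standard Gaussian. We have

$$g_p(x_q,x_{q'})=\tfrac12\big(\mathbb 1[a\in q,b\in q']+\mathbb 1[b\in q,a\in q']\big).$$

This gives three properties.

1. We have $g_p(x,x)=\mathbb 1[x=x_p]$, and $g_p(x,x')\in\{0,\frac12\}$ for $x\ne x'$.
2. For fixed $(x,x')$, at most four indices $p$ have $g_p(x,x')\neq0$. Hence $\sum_pg_p\le2$ and $\sum_pg_p^2\le1$.
3. For fixed $x$, at most $2d$ indices $p$ have $g_p(x,\cdot)=g_p(\cdot,x)\not\equiv0$.

First take $\mathbf M_\star=\mathbf F_p$, for which $\alpha f_\star=m/2$. The first joint arm does not depend on $p$. By property 2, some $p$ has $\mathbb ER_\alpha(1)\ge m/2-2m/K_0$. Hence

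$$\mathcal R_\alpha\ge m/4.\tag{4}$$

Now fix $w\in(0,1]$ and an integer $1\le t\le T$ with

$$mtw\le d^2c(w)/1000.\tag{5}$$

We show that $\mathcal R_\alpha\ge mtw/100$. Let $\delta=w/10$, and consider

$$\mathbf M_0=\mathbf I/2,\qquad \mathbf M_p=\mathbf I/2+\delta\mathbf F_p.$$

All mean rewards lie in $[0,1]$. Let $\mathcal P_s$ be the partition of the nodes according to their arm in round $s$.

Under $\mathbf M_0$, equal arms earn $1/2$, different arms earn at most $1/4$, and $\alpha=1$. Thus $R_\alpha(t)\ge\frac14\sum_{s\le t}\operatorname{cut}(\mathcal P_s)$. We may assume that

$$\mathbb E_0\sum_{s\le t}\operatorname{cut}(\mathcal P_s)\le mtw,\tag{6}$$

since otherwise the learner already has $\alpha$-regret at least $mtw/4$.

Under $\mathbf M_p$, we have $\alpha f_\star=m(1+\delta)/2$. An edge earns $1/2+\delta$ if both ends play $x_p$, and at most $1/2$ otherwise. Let $S_p$ count the former case over all edges and the first $t$ rounds. Then

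$$R_\alpha(t)\ge\delta(mt/2-S_p).\tag{7}$$

**Capacity bounds information.** Let $Y_{p,s}=\sum_{(i,j)\in E}g_p(x_s^{(i)},x_s^{(j)})^2$ and $Y_p=\sum_{s\le t}Y_{p,s}\ge S_p$. We claim that

$$\sum_p\min\{1,w^2Y_{p,s}\}\le8\nu_w(\mathcal P_s).\tag{8}$$

Take an optimal array $\pi$ for $\mathcal P_s$, with total $\nu$. Call a part *saturated* if its row sum or column sum equals $d$. There are at most $2\nu/d$ saturated parts. By property 3, at most $4\nu$ indices $p$ receive any contribution from edges meeting these parts. Each such index adds at most 1 to the left side of (8).

If $P$ and $Q$ are both unsaturated, optimality forces $\pi_{PQ}=\min\{1,w^2e(P,Q)\}$. The edges from $P$ to $Q$ contribute to at most four indices, by property 2. Since $\min\{1,\cdot\}$ is subadditive, the remaining indices add at most $4\nu$. This proves (8).

Summing (8) over rounds, and using the definition of $c(w)$ with (6) and (5), gives

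$$\sum_p\mathbb P_0(Y_p\ge w^{-2})\le\frac8{c(w)}\,\mathbb E_0\sum_{s\le t}\big(mw+\operatorname{cut}(\mathcal P_s)\big)\le0.016\,d^2.$$

Also $\sum_pY_p\le mt$, so at most eight indices have $Y_p\ge mt/8$. Put $y=\min\{w^{-2},mt/8\}$. Since $d\ge10$, some $p$ satisfies

$$\mathbb P_0(Y_p\ge y)\le\frac{0.016\,d^2+8}{K_0}\le0.22.$$

**Change of measure.** Run the learner for $t$ rounds, but halt it if its chosen joint arm would bring the running value of $Y_p$ to at least $y$. The halt occurs before that round's rewards are revealed, and it occurs exactly on the event $\{Y_p\ge y\}$.

By the chain rule for Gaussian observations, the laws of the halted history under $\mathbf M_0$ and $\mathbf M_p$ have Kullback–Leibler divergence at most $\delta^2y/2\le1/200$. Pinsker's inequality gives $\mathbb P_p(Y_p\ge y)\le0.27$. Therefore

$$\mathbb E_pS_p\le mt/8+0.27\,mt\le0.4\,mt.$$

By (7), $\mathbb E_pR_\alpha(t)\ge mtw/100$, as required.

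**Choice of $t$.** Given $w$, take $t=\min\{T,\lfloor d^2c(w)/(1000mw)\rfloor\}$. If $t\ge1$, then (5) holds and $mtw\ge\min\{mTw,d^2c(w)/2000\}$. If $t=0$, then $d^2c(w)<1000m$ and (4) applies. Taking the supremum over $w$ and combining with (4) proves the theorem. ∎

### B.3 Proof of Proposition 3.3

Let $P$ be a part of volume $v$. Taking $s=\max\{v,w^{-2}\}$ in the definition of $c_{\rm iso}$ gives

$$wv+\partial P\ge v\big(w+\phi(s)\big)\ge c_{\rm iso}(w)\min\{1,w^2v\}.$$

The diagonal of any feasible array therefore sums to at most $(mw+\operatorname{cut}(\mathcal P))/c_{\rm iso}(w)$. Its off-diagonal entries sum to at most $w^2\operatorname{cut}(\mathcal P)$. This is at most $2\operatorname{cut}(\mathcal P)/c_{\rm iso}(w)$, because $c_{\rm iso}(w)\le2w^{-2}$. Adding the two bounds proves the claim. ∎

## C Proofs of Theorem 4.1 and Theorem 4.2

### C.1 Proof of Theorem 4.1

We maintain the invariant that, at the start of phase $\Gamma$, an optimal joint arm is active and every active $\mathbf x$ has $f(\mathbf x)\ge f_\star-\Gamma$. This holds for $\Gamma=m$. After Step 3, inequality (3) makes every active estimate accurate to $\Gamma/8$, so Step 4 preserves the invariant.

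There are $O(\Lambda)$ phases. Failures of (3) or Lemma A.1 add $O(\Lambda)$ to the expected regret, and the final commitment adds at most 1. It remains to bound the cost of one phase, conditionally on the invariant.

**Step 1.** This step costs $\tilde O(m+d\Delta+d^2B)$. Fix a cut with at least $m/4$ edges from its first side to its second. Apply Lemma A.1(b) with weight 1 on these edges in every round, and with $U=\Delta$. In the coordinates of that lemma, we have for the rest of the phase

$$\mathbf I\preceq\mathbf A\preceq4d^2mT\,\mathbf I,\qquad \|z\|^2_{\mathbf A^{-1}}\le1/B\quad\text{for every edge-arm }z.\tag{9}$$

We condition on this event. The quantity $\log_2\det\mathbf A$ can then increase by at most $J=d^2\log_2(4d^2mT)$. We will use

$$\det\Big(\mathbf A+\sum_iz_iz_i^\top\Big)\ge\det(\mathbf A)\Big(1+\sum_i\|z_i\|^2_{\mathbf A^{-1}}\Big).\tag{10}$$

**Step 2.** Every patch at least doubles the determinant, so there are at most $J$ patches. In each level, every round except possibly the last contains $\lceil k/2\rceil$ patches. The step thus lasts at most $2J/k+h$ rounds.

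Let $f_P$ denote the total mean reward on the edges inside $P$. Suppose that $\mathbf x'$ differs from $\mathbf x$ only on a family $\mathcal C$ of disjoint cells. At most $2B$ directed edges have exactly one end in a given cell, so

$$f(\mathbf x')\ge f(\mathbf x)+\sum_{P\in\mathcal C}\big(f_P(\mathbf x')-f_P(\mathbf x)\big)-2B|\mathcal C|.\tag{11}$$

Consider the moment when a patch is drawn from $\mathbf x$. Let $\mathcal C$ be the available cells, so that $|\mathcal C|\ge k/2$. Define the local loss

$$\ell_P=\max\{0,\ f_P(\mathbf x^0)-f_P(\mathbf x)\}.$$

Copy $\mathbf x^0$ into $\mathbf x$ on all cells of $\mathcal C$ with $\ell_P>0$. The resulting joint arm has value at most $f_\star\le f(\mathbf x)+\Gamma$. By (11),

$$\sum_{P\in\mathcal C}\ell_P\le\Gamma+2B|\mathcal C|.$$

The uniformly chosen patch therefore has conditional expected loss at most $2\Gamma/k+2B$.

By (11) again, the regret of a round is at most $\Gamma$ plus the sum of $\ell_P+2B$ over its patches. Since $\Gamma/k\le32\beta hB$, the expected cost of Step 2 is at most

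$$(2J/k+h)\Gamma+J(2\Gamma/k+4B)=O(hm+\beta hJB).$$

**Widths after Step 2.** The matrix $\mathbf A$ only increases, so a certain cell stays certain. Each active $\mathbf x$ now has at most $h(k-1)\le\Gamma/(32\beta B)$ uncertain cells.

Let $\omega_P$ be the contribution to $\omega(\mathbf x)$ of the edges starting in $P$. If $P$ is certain, (9) shows that their squared norms sum to at most $1+\partial P/B\le2$. By Cauchy–Schwarz, $\omega_P\le\sqrt{2\operatorname{vol}P}$. If $P$ is a leaf, (9) gives $\omega_P\le\operatorname{vol}P/\sqrt B\le B$.

Every node lies in a certain top cell, in a certain child of an uncertain cell, or in an uncertain leaf. The certain top cells contribute at most $\sqrt2r$. By Definition 4.1, each uncertain cell accounts for at most $\sqrt2B$ of the rest. Hence

$$\beta\omega(\mathbf x)\le\sqrt2\,\beta r+\sqrt2\,\Gamma/32.$$

For the empty hierarchy this follows directly from (9). Step 3 is therefore empty unless $\Gamma<32\beta r$.

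**Step 3.** Each joint arm played here has

$$\sum_e\|z_e\|^2_{\mathbf A^{-1}}\ge\frac{\omega(\mathbf x)^2}{m}>\frac{\Gamma^2}{64\beta^2m}.$$

By (10) and the inequality $\log_2(1+a)\ge\min\{1,a\}$, the step lasts at most $J+64J\beta^2m/\Gamma^2$ rounds. It also lasts at most $T$ rounds, and each costs at most $\Gamma$. When it is nonempty, its cost is at most

$$\min\{T,J\}\Gamma+\min\Big\{T\Gamma,\frac{64J\beta^2m}{\Gamma}\Big\}\le32\beta\min\{T,J\}\,r+8\beta\sqrt{JmT}.$$

Adding the three steps proves the theorem. ∎

### C.2 Proof of Theorem 4.2

The following lemma uses the uncrossing step of Svitkina and Tardos (2004), within a cover-and-merge scheme similar to that of Bansal et al. (2014). Put $\lambda=1+4\log(4n)$.

**Lemma C.1.** Let $\mathcal G$ be vertex-transitive and let $b>0$. Suppose that $\phi(s)<1$ and $s\phi(s)\le b$. Then every $P\subseteq V$ can be partitioned into at most $1+\lambda\operatorname{vol}P/s$ sets $Q$, each with $\operatorname{vol}Q\le3s$ and $e(Q,P\setminus Q)\le3b$.

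*Proof.* Write $\partial_PQ=e(Q,P\setminus Q)$. Let $F$ attain $\phi(s)$, so that $\operatorname{vol}F\le s$ and $\partial F\le b$. Let $F_1,\dots,F_q$ be its images under independent uniform automorphisms, where $q=\lceil(n/|F|)\log(4n)\rceil$. They cover $V$ with probability at least $3/4$.

Each $\partial_P(F_j\cap P)$ is at most $b$. Its expectation is at most $\partial F\cdot|P|/n$, because the starting node of each boundary edge is mapped to a uniform node. The graph is regular, so Markov's inequality gives, with probability at least $1/2$,

$$\sum_j\partial_P(F_j\cap P)\le4\log(4n)\,\phi(s)\operatorname{vol}P.$$

Fix a cover of $P$ satisfying this bound. Cut functions satisfy

$$\partial_P(Q\setminus Q')+\partial_P(Q'\setminus Q)\le\partial_PQ+\partial_PQ'.$$

If two sets of the cover intersect, one of them can thus give up the intersection without increasing its boundary. Repeating this operation yields a partition of $P$.

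Give each part the size $\operatorname{vol}Q/s+\partial_PQ/b$. Each size is at most 2, and the total is at most $\lambda\operatorname{vol}P/s$. Merge the parts greedily into groups of total size in $[1,3)$, with at most one smaller group. Volume and boundary are subadditive, so these groups have the required properties. ∎

We now prove the theorem. Let $\varepsilon=2\rho_{\rm iso}/(mT)$ and $b=2\rho_{\rm iso}/d^2$. If $\varepsilon>1$, the trivial bound $mT$ suffices. Assume $\varepsilon\le1$. Since $c_{\rm iso}(w)\ge1/w$, we then have $\rho_{\rm iso}\ge d\sqrt{mT}$. Also $\Delta^2\le n\Delta=m$, so $d\Delta\le\rho_{\rm iso}$.

For $w\in[\varepsilon,1]$ we have $mTw>\rho_{\rm iso}$, which forces $c_{\rm iso}(w)\le b/2$. In particular $b\ge2$. Let $L=\lfloor\log_2(1/\varepsilon)\rfloor=O(\Lambda)$. Taking $w=2^{-i}$ for $0\le i\le L$, we obtain numbers $s_i$ with

$$4^i\le s_i\le2^ib,\qquad s_i\phi(s_i)\le b.\tag{12}$$

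If $4^L\le b$, use the empty hierarchy with $B=b$. Its residual is at most $2m\varepsilon$.

Otherwise, let $i_0\le L$ be the least index with $4^{i_0}>b$. By (12), $\phi(s_i)<1$ for $i\ge i_0$. Apply Lemma C.1 to $V$ with $s_L$, then to each resulting cell with $s_{L-1}$, and continue down to $s_{i_0}$. We check the three conditions of Definition 4.1.

- Every cell has boundary at most $3Lb$.
- Every leaf has volume at most $3\cdot2^{i_0}b\le6b^{3/2}$.
- When a set of volume $v$ is split at scale $s$, Cauchy–Schwarz gives
 $$\sum_Q\sqrt{\operatorname{vol}Q}\le\sqrt v+v\sqrt{\lambda/s}.\tag{13}$$
 For a cell, $v\le3s_i$ and $s=s_{i-1}$. By (12), $\sqrt{s_i}\le b$ and $s_i/\sqrt{s_{i-1}}\le2b$. The sum is therefore at most $8\sqrt\lambda\,b$.

This is a $B$-hierarchy with $B=\tilde O(b)$ and depth $O(\Lambda)$. Applying (13) to $V$ gives $r\le\sqrt m+2\sqrt\lambda\,m\varepsilon$.

In both cases, Theorem 4.1 yields

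$$\mathcal R=\tilde O\big(m+d\sqrt{mT}+d^2b+mT\varepsilon\big)=\tilde O(m+\rho_{\rm iso}),$$

where we used $\min\{T,d^2\}\sqrt m\le d\sqrt{mT}$. Proposition 3.3 gives $\rho_{\rm iso}\le3\rho$, and Theorem 3.2 completes the comparison. ∎

## D Proof of Corollary 5.1

We have $1\le u\le m$. For $\xi\in[0,\frac12]$, let $\kappa(\xi)=(2-2\xi)/(3-2\xi)$. Then

$$\sup_{0<w\le1}\min\{uw,\ w^{-2(1-\xi)}\}=u^{\kappa(\xi)},\tag{14}$$

and the supremum is attained at $w=u^{-1/(3-2\xi)}$. Constants below may depend on $D$, on the degree bound of a planar graph, and on the constants in the definition of an expander.

**Lower bounds.** The term $R_0$ follows from Theorem 3.2 and (1).

Suppose that $\phi(s)=\Omega(s^{-\xi})$ for $1\le s<m/2$. Treating $s<m/2$ and $s\ge m/2$ separately in Proposition 3.3 gives

$$c(w)=\Omega\big(\min\{w^{-2(1-\xi)},\ mw\}\big).$$

Since $\min\{mTw,d^2mw\}=d^2uw$, equation (14) gives $\rho=\Omega(d^2u^{\kappa(\xi)})$.

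The hypothesis holds with $\xi=0$ for expanders. It also holds with $\xi=0$ for the star, where a set of volume below $m/2$ contains only leaves. For the torus it holds with $\xi=1/D$, since $\partial S=\Omega(|S|^{1-1/D})$ whenever $|S|\le n/2$ (Bollobás and Leader, 1991).

In a star, every edge meets the part containing the center, so $\nu_1(\mathcal P)\le2d$ for every $\mathcal P$. Thus $c(1)\ge m/(2d)$ and $\rho\ge\frac12m\min\{T,d\}$.

**Upper bounds for Algorithm 1.** We use three kinds of explicit partitions and bound their ratios in Definition 3.1.

- The partition $\{V\}$ has ratio $\max\{mw,1/w\}$.
- The partition into singletons admits weight $\min\{w^2,d/\Delta\}$ on every edge. Its ratio is at most $2\max\{w^{-2},\Delta/d\}$.
- Suppose that for each $s\ge1$ there is a partition with parts of volume $O(s)$ and cut $O(ms^{-\xi})$, where $\xi>0$. Take $s$ to be a large constant times $w^{-2}$. At least half of the edges then lie inside parts, so the diagonal alone gives capacity $\Omega(w^2m)$. The ratio is $O(1/w+w^{-2(1-\xi)})$.

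By (14), the first two kinds give $\rho=O(d\sqrt{mT}+d\Delta+d^2u^{2/3})$ on every graph. The first and third give $\rho=O(d\sqrt{mT}+d^2u^{\kappa(\xi)})$. On a torus, boxes provide the third kind with $\xi=1/D$.

For a planar graph and $1\le s\le n$, Frederickson (1987) divides the edges, in polynomial time, into $O(n/s)$ regions. Each region has $O(s)$ nodes, of which $O(\sqrt s)$ are shared with other regions. Assign each node to one region containing it. With bounded degrees, the resulting parts have volume $O(s)$ and boundary $O(\sqrt s)$. For $s>n$, use $\{V\}$. This gives the third kind with $\xi=1/2$, and $d^2\sqrt u\le d\sqrt{mT}$.

Theorem 3.1, restricted to these partitions, now gives all the polynomial-time claims. For the star we also use the trivial bound $mT$.

**Upper bounds for the ordinary regret.** On any graph, take the empty hierarchy with $B=u^{2/3}$. Then $\min\{T,d^2\}r=d^2u^{2/3}$, and Theorem 4.1 gives (2). This covers expanders and, with the trivial bound, stars. Tori are covered by Theorem 4.2 and the bound on $\rho$ above.

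For a planar graph of bounded degree, take the parts above with $s=\min\{n,u\}=\Theta(u)$ as top cells. By Lipton and Tarjan (1979), any cell $P$ with at least two nodes can be split into two sets of at most $2|P|/3$ nodes, with $O(\sqrt{|P|})$ edges between them. Split recursively down to single nodes.

The boundaries added along a branch are bounded by a geometric series. We thus obtain a $B$-hierarchy with $B=O(\sqrt u)$, depth $O(\log n)$ and residual $O(m/\sqrt u)$. Theorem 4.1 gives

$$\mathcal R=\tilde O\big(R_0+d^2\sqrt u\big)=\tilde O(R_0).\qquad∎$$
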